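\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\veps}{\varepsilon}
\newcommand{\whk}{\widehat{K}_T}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\limp}{\overset{\dP}{\longrightarrow}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Blind frequencies of the two-sided KPSS test]{Blind frequencies of the two-sided KPSS test in the ARMA process with polynomial trend}
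\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pro\"ia conjectured that rejecting in both tails of the KPSS statistic gives a fully consistent stationarity test for ARMA processes. We determine when this is true, for i.i.d.\ innovations with finite variance, a polynomial trend of fixed order, and any deterministic nonnegative spectral window that concentrates at zero and has height $o(T)$. The test is consistent against all unit roots if and only if an explicit leakage of the window diverges at every nonzero frequency. For the KPSS weights, this fails for every truncation lag $\ell\to\infty$ with $\ell=o(T)$. When $\ell=[cT^\gamma]$, the frequencies of inconsistency have Hausdorff dimension $4\gamma/(1+\gamma)$ if $\gamma<1/3$, and they fill $(0,\pi]$ if $1/3\le\gamma<1$. We then show that moving the bandwidth by one half makes the conjecture true. Finally, we prove that no window in our class detects, on average over the frequency, a signal-to-noise ratio of smaller order than $1/(T\beta_T)$, where $\beta_T$ measures its bias. The corrected test attains this bound.
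\end{abstract}

\maketitle

\noindent\textbf{Notations.} The lag operator is $L$, a prime denotes transposition and $|\cdot|$ is the Euclidean norm. We write $[x]$ for the integer part of $x$ and $\langle x\rangle$ for its distance to $\dZ$. Frequencies are taken modulo $2\pi$, and integrals without limits are over $[0,1]$. The relation $x_T\asymp y_T$ means that $x_T/y_T$ and $y_T/x_T$ are bounded for large $T$, and $\asymp_{\dP}$ means that they are bounded in probability. Constants may depend on the model and on a fixed frequency $\omega$.

\section{A consistency criterion for the two-sided test}
\label{SecMain}

We observe, for $1\le t\le T$,
\begin{equation}
\label{Mod}
X_t=f(t/T)\,\mathbb{I}_{\{\kappa\neq0\}}+Y_t,\qquad Y_t=\sum_{j=0}^{t-1}\psi_j'\,\xi_{t-j}.
\end{equation}
Here $f$ is an unknown polynomial of degree at most $r$, with $r$ fixed, and $\kappa$ indicates whether a trend is present and fitted. The $\xi_t$ are i.i.d.\ centered random vectors with identity covariance. The transfer function $\Psi(z)=\sum_j\psi_jz^j$ is a vector of real rational functions with no pole in the open unit disk. This covers ARMA processes with autoregressive roots on or outside the unit circle, as well as sums of such processes.

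Let $a\ge0$ be the order of the pole of $\Psi$ at $1$, and let $b\ge0$ be the largest order of a pole elsewhere on the circle. Let $\Omega$ be the set of nonzero $\omega\in(-\pi,\pi]$ such that $e^{-i\omega}$ is a pole of order $b$, with $\Omega=\emptyset$ if $b=0$. The hypotheses are
\[
\cH_0:\ a=b=0\text{ and }\Psi(1)\ne0\qquad\text{against}\qquad\cH_1:\ \max(a,b)\ge1.
\]
Our main example, started from zero, is
\begin{equation}
\label{ModEx}
\Theta(L)Y_t=\veps_t+\sum_{s=1}^t\cos(\omega(t-s))\,\eta_s,
\end{equation}
where the polynomial $\Theta$ has its zeroes outside the unit circle and $\Theta(0)=1$. The sequences $(\veps_t)$ and $(\eta_t)$ are independent, each i.i.d.\ and centered, with variances $\sigma_\veps^2>0$ and $\sigma_\eta^2>0$. The frequencies $\omega=0$ and $\omega=\pi$ give the unit roots $+1$ and $-1$ studied by \citet{Proia}.

That paper shows that the LMC statistic of \citet{LMC} tends to zero under the root $-1$, and adds a lower rejection region. Since the LMC procedure must know the root in order to estimate $\Theta$, its Section 3 ends by proposing to use both tails of the KPSS statistic of \citet{KPSS} instead. It conjectures that the resulting test is fully consistent for ARMA processes. The closest earlier work is that of \citet{BT} and \citet{Taylor} on unattended seasonal roots in the KPSS test and in the tests of \citet{CH}. They find that such roots push the statistics towards zero, and they remove the effect by prefiltering at known frequencies. The lower tail of the KPSS statistic was used by \citet{LS} against negative fractional integration. Failures of other kinds are described by \citet{Muller} under near integration, by \citet{PP} for autocorrelation robust tests, and by \citet{BRT} for Phillips--Perron tests under persistent cycles. To our knowledge, no condition on the long-run variance estimator has been given that characterizes the consistency of the two-sided test. We first give such a condition and show that the usual estimators violate it. We then describe the limiting processes, correct the test, bound what any window can achieve, and prove our results.

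\medskip

Let $P$ be the least squares projection on the trend, with $P=0$ if $\kappa=0$. Set $\widehat\veps=X-PX=Y-PY$ and $S_t=\widehat\veps_1+\dots+\widehat\veps_t$. We call a deterministic sequence of even $2\pi$-periodic windows $w_T\ge0$ \emph{admissible} if
\[
\frac1{2\pi}\int_{-\pi}^{\pi}w_T=1,\qquad\sup w_T=o(T),\qquad\int_\delta^\pi w_T\to0\quad\text{for all }\delta\in(0,\pi).
\]
The associated weights are $k_T(j)=\frac1{2\pi}\int_{-\pi}^\pi w_T(\lambda)e^{ij\lambda}\dd\lambda$, and the statistic is
\[
\whk=\frac{N_T}{D_T},\qquad N_T=\frac1{T^2}\sum_{t=1}^TS_t^2,\qquad D_T=\frac1T\sum_{s,t=1}^Tk_T(s-t)\,\widehat\veps_s\widehat\veps_t,
\]
with $0/0=0$. Let $B_r$ be the generalized Brownian bridge, to be read as a Wiener process if $\kappa=0$. The two-sided test of level $\alpha\in(0,1)$ rejects when $\whk\notin[K_-,K_+]$, where $0<K_-<K_+$ are the quantiles of $\int B_r^2$ of orders $\alpha/2$ and $1-\alpha/2$.

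\begin{rem}
\citet{Proia} places the trend inside the autoregressive equation. Inverting $\Theta$ gives \eqref{Mod} plus a geometrically decaying term, and so does a change of initial values. The entries of $P$ being $O(1/T)$, this perturbs $\widehat\veps$ by $O_{\dP}(1)$ in $\ell^1$ norm. It thus changes $\sqrt{N_T}$ and $\sqrt{D_T}$ by $O_{\dP}(T^{-1/2})$, which affects none of our results.
\end{rem}

Leakage is a classical notion in spectral analysis. The version we need is
\[
\cL_T(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}w_T(\omega+u)\,\min(T^2,u^{-2})\dd u\ \ge\ \pi^{-2}.
\]
It gives the exact order of the statistic. The first two parts of the next theorem are familiar for the usual kernels, and the third is the new one.

\begin{thm}
\label{ThmOrder}
Consider model \eqref{Mod} with admissible windows.
\begin{enumerate}
\item[(i)] Under $\cH_0$, we have $\whk\liml\int B_r^2$.
\item[(ii)] If $a\ge\max(b,1)$, then $\whk\limp\infty$.
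\item[(iii)] If $b>a$, then $\whk\asymp_{\dP}\big(\sum_{\omega\in\Omega}\cL_T(\omega)\big)^{-1}$.
\end{enumerate}
\end{thm}

Accordingly, we define the set of \emph{blind frequencies} by
\[
\cB=\big\{\omega\in(0,\pi]:\ \liminf_{T\to\infty}\cL_T(\omega)<\infty\big\}.
\]

\begin{thm}
\label{ThmBlind}
Let the windows be admissible and let $\omega\in(0,\pi]$. In model \eqref{ModEx}, for any $\Theta$, $\sigma_\veps$ and $\sigma_\eta$,
\[
\liminf\ \dP(K_-<\whk<K_+)>0
\]
along every sequence of sample sizes on which $\cL_T(\omega)$ is bounded. Consequently, the two-sided test is consistent against \eqref{ModEx} if and only if $\omega\notin\cB$. It is consistent against every alternative in $\cH_1$ if and only if $\cB=\emptyset$.
\end{thm}

In practice $k_T(j)=k(j/m)$ for a kernel $k$ and a bandwidth $m=m_T$. We always assume that $m$ is deterministic, $m\to\infty$ and $m=o(T)$. Then
\begin{equation}
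\label{Poisson}
w_T(\lambda)=m\sum_{n\in\dZ}\widehat k\big(m(\lambda+2\pi n)\big).
\end{equation}
For the Bartlett, Parzen and quadratic spectral (QS) kernels, the Fourier transform $\widehat k(u)$ is respectively
\[
\Big(\frac{\sin(u/2)}{u/2}\Big)^2,\qquad\frac34\Big(\frac{\sin(u/4)}{u/4}\Big)^4,\qquad\frac54\Big(1-\frac{25u^2}{36\pi^2}\Big)_+.
\]
These windows are admissible because $0\le\widehat k(u)\le C/(1+u^2)$. The original KPSS test uses the Bartlett kernel $k(x)=(1-|x|)_+$ with the integer bandwidth $m=\ell+1$.

\begin{prop}
\label{PropLeak}
Fix $\omega\in(0,\pi]$. For the Bartlett kernel, if $\bar m$ is an integer nearest to $m$,
\begin{equation}
\label{LeakB}
\cL_T(\omega)\asymp1+\frac Tm\Big(|m-\bar m|+\sin^2\frac{\bar m\omega}2\Big).
\end{equation}
For the Parzen kernel, $\cL_T(\omega)\asymp1+Tm^{-3}\sin^4(m\omega/4)$ when $m$ is an even integer, and $\cL_T(\omega)\asymp1+Tm^{-3}$ when $m$ is an odd integer. For the QS kernel, $\cL_T(\omega)\asymp1$.
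\end{prop}

In particular, the two-sided KPSS test is consistent against the root $-1$ if and only if $\ell$ is even for all large $T$. No choice of lags works for all frequencies at once.

\begin{thm}
\label{ThmDim}
Let $c>0$ and $0<\gamma<1$.
\begin{enumerate}
\item[(i)] For the Bartlett kernel with any integer bandwidths, $\cB$ contains a dense $G_\delta$ subset of $(0,\pi]$.
\item[(ii)] For the Bartlett kernel with $m=[cT^\gamma]+1$ or $m=cT^\gamma$, we have $\cB=(0,\pi]$ if $\gamma\ge1/3$. If $\gamma<1/3$, then $\cB$ has Hausdorff dimension $4\gamma/(1+\gamma)$.
\item[(iii)] For the Parzen kernel with $m=[cT^\gamma]+1$, we have $\cB=(0,\pi]$ if $\gamma\ge1/7$. If $\gamma<1/7$, then $\cB$ has Hausdorff dimension $8\gamma/(1+\gamma)$.
\item[(iv)] For the QS kernel with any bandwidths, $\cB=(0,\pi]$.
\end{enumerate}
In (ii) and (iii), $\cB$ contains all rational multiples of $\pi$ in $(0,\pi]$.
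\end{thm}

The lags of order $T^{1/4}$ used by \citet{KPSS} thus leave a blind set of dimension $4/5$. The mean-square optimal exponents of \citet{Andrews} are $1/3$ for the Bartlett kernel and $1/5$ for the other two. With these exponents, every frequency in $(0,\pi]$ is blind for all three kernels.

\begin{rem}
Inconsistency is a statement about subsequences, whose size varies. For the QS kernel, the power against \eqref{ModEx} stays away from one for all large $T$. For the KPSS weights with $\ell=[cT^\gamma]$ and a seasonal frequency $2\pi j/s$, it does so when $s$ divides $\ell+1$, which happens for a proportion $1/s$ of the sample sizes. For irrational $\omega/2\pi$, it requires $\ell+1$ to be the denominator of a good rational approximation of $\omega/2\pi$, and such sample sizes are sparse.
\end{rem}

For simple roots and the KPSS weights, we can identify the limit at the blind frequencies. The objects $c_\omega$, $G_\omega$, $V$ and $H$ are defined in the next section.

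\begin{thm}
\label{ThmLaw}
Let $a=0$ and $b=1$, and use the Bartlett kernel with integer bandwidths. Suppose that $4Tm^{-1}\sin^2(m\omega/2)\to\Delta_\omega<\infty$ for all $\omega\in\Omega$, along some sequence of sample sizes. Then, along this sequence,
\[
\whk\liml\frac{\int H^2+\sum_{\omega\in\Omega}\int|G_\omega|^2}{|c_0|^2+V^2+\sum_{\omega\in\Omega}\big(|c_\omega|^2+|G_\omega(1)|^2+\Delta_\omega\int|G_\omega|^2\big)}.
\]
\end{thm}

It follows that the power can be far below the level, in the most elementary model of stochastic seasonality.

\begin{cor}
\label{CorZero}
Let $\kappa\neq0$, $r=0$ and $\alpha\le0.2$, and use the KPSS weights with $\ell=[cT^\gamma]$, $0<\gamma<1$. For every $\delta>0$ there is a period $s$ such that, under the alternative
\[
Y_t+Y_{t-1}+\dots+Y_{t-s+1}=\xi_t,
\]
the two-sided test rejects with probability less than $\delta$ for all large $T$ such that $s$ divides $\ell+1$.
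\end{cor}

\begin{proof}
All results of this section are proved in Section \ref{SecProof}.
\end{proof}

\section{The limiting stochastic processes}
\label{SecProc}

Put $d=\max(a+1,b)$ and $\Omega_0=\Omega\cup\{0\}$. For $\omega\in\Omega_0$, let
\[
c_\omega=\lim_{z\to e^{-i\omega}}(1-e^{i\omega}z)^d\,\frac{\Psi(z)}{1-z}.
\]
In cases (i) and (ii) of Theorem \ref{ThmOrder}, $c_0\ne0$ and the other $c_\omega$ vanish. In case (iii), $d=b$ and $c_\omega\neq0$ for all $\omega\in\Omega$.

\begin{defi}[Amplitude Processes]
Let $W_\omega$, for $\omega\in\Omega_0\cap[0,\pi]$, be independent Wiener processes with $\dE|W_\omega(1)|^2=1$. They are real for $\omega\in\{0,\pi\}$. Otherwise they are complex, with i.i.d.\ real and imaginary parts, and we set $W_{-\omega}=\overline{W_\omega}$. The amplitude $G_\omega$ is the $(d-1)$-fold integral from $0$ of $|c_\omega|W_\omega$. We also define the real variable $V=\sum_{\omega\in\Omega}G_\omega(1)$.
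\end{defi}

\begin{defi}[Shifted Bridge]
Let $\Lambda$ be the vector of orthonormal polynomials of degrees $0,\dots,r$ on $[0,1]$, with derivative $\dot\Lambda$, and let $\Lambda=0$ if $\kappa=0$. For a continuous function $G$ with $G(0)=0$, put
\[
h_r(G)(\tau)=G(\tau)-\Big(\int_0^\tau\Lambda\Big)'\Big(\Lambda(1)G(1)-\int\dot\Lambda\,G\Big),\qquad g_r(\tau)=\Big(\int_0^\tau\Lambda\Big)'\Lambda(1).
\]
The generalized Brownian bridge of \citet{MacNeill} is $B_r=h_r(W_0)$. The shifted bridge is $H=h_r(G_0)-Vg_r$.
\end{defi}

For example, $g_0(\tau)=\tau$ when only a constant is fitted. As another example, take \eqref{ModEx} with $\omega=\pi$, $\Theta=1$, $\kappa=0$ and unit variances, which is the design of Table 1 in \citet{Proia}. Then $|c_0|^2=5/4$ and $|c_\pi|^2=1/4$. The KPSS statistic tends to zero along even lags, whereas along odd lags
\[
\whk\liml\frac{5\int W_0^2+\int W_\pi^2}{6+2\,W_\pi(1)^2}.
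\]
Our limit for $N_T$ is not the one displayed in the proof of Proposition 1.1 of that paper, because the partial sums at even and at odd dates converge to two different processes, $G_0+G_\pi$ and $G_0-G_\pi$. The order of magnitude found there is unaffected.

\section{A corrected test adapted to every frequency}
\label{SecCorr}

Formula \eqref{LeakB} suggests keeping the bandwidth away from the integers. We call \emph{corrected test} the two-sided test with weights
\[
k_T(j)=\Big(1-\frac{|j|}{\ell+1/2}\Big)_+,
\]
where $\ell$ is an integer, $\ell\to\infty$ and $\ell=o(T)$. It uses the same autocovariances as the KPSS test and the same null distribution.

\begin{thm}
\label{ThmCorr}
In model \eqref{Mod}, the corrected test has asymptotic level $\alpha$ at every point of $\cH_0$ and is consistent against every alternative in $\cH_1$. When $b>a$, we have $\whk\asymp_{\dP}\ell/T$.
\end{thm}

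The conjecture therefore holds after this change, with no knowledge of the ARMA orders or of the position and multiplicity of the roots. To see whether another window could do better, set
\[
\beta_T=1-(1-1/T)\,k_T(1).
\]
For a centered stationary MA(1) process with lag-one autocovariance $\varrho$ and no fitted trend, the bias of $D_T$ as an estimator of the long-run variance is exactly $-2\varrho\beta_T$. The next result shows that power at nonzero frequencies is limited by this bias.

\begin{thm}
\label{ThmLower}
In model \eqref{ModEx}, fix $\Theta$, the law of $\veps_t$ and the law of $\eta_t/\sigma_\eta$, and let $\sigma_\eta^2=q_T\sigma_\veps^2$. Denote by $\Pi_T(\omega)$ the rejection probability of the two-sided test.
\begin{enumerate}
\item[(i)] For any admissible windows, if $q_TT\beta_T\to0$, then $\int_0^\pi|\Pi_T(\omega)-\alpha|\dd\omega\to0$.
\item[(ii)] For the corrected test, if $q_TT\beta_T\to\infty$, then $\Pi_T(\omega)\to1$ for every $\omega\in(0,\pi]$.
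\end{enumerate}
\end{thm}

The corrected test, for which $\beta_T\sim1/\ell$, thus has the best detection rate among admissible windows with the same order of bias. Since admissibility forces $\beta_T\to0$, no such window has nontrivial average power when $q_T=O(1/T)$. By comparison, the local alternatives for the root $+1$ are of order $T^{-2}$ \citep{NT}. The bound concerns tests based on $\whk$ only, and none of our results covers data-driven bandwidths or prewhitening.

\section{Proof of the results}
\label{SecProof}

We rely on two classical theorems. The first is a case of the martingale invariance principle \citep[Theorem 7.1.4]{EK}. Its use at several frequencies follows \citet{CW}. For the second, see \citet[Chapter 10]{Falconer}.

\begin{thm}[Invariance Principle]
\label{ThmFCLT}
Let $M_{T,t}$ be uniformly bounded deterministic real matrices such that $T^{-1}\sum_{t\le T\tau}M_{T,t}M_{T,t}'\to\tau\Sigma$ for each $\tau\in[0,1]$. Then $T^{-1/2}\sum_{t\le T\tau}M_{T,t}\,\xi_t$ converges weakly in $D[0,1]$ to a Brownian motion with covariance $\Sigma$.
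\end{thm}

\begin{thm}[Dirichlet, Jarn\'ik--Besicovitch]
\label{ThmJB}
The set of real $x$ such that $\langle nx\rangle\le n^{-\vartheta}$ for infinitely many integers $n\ge1$ is the whole line if $\vartheta\le1$. It has Hausdorff dimension $2/(1+\vartheta)$ if $\vartheta>1$.
\end{thm}

The next two lemmas are standard, and we include their short proofs.

\begin{lem}
\label{LemAvg}
Let $F_T$ converge weakly in $D[0,1]$ to a continuous process. Let $z_{T,t}$ be random variables with $T^{-1}\sum_{t\le T}|z_{T,t}|=O_{\dP}(1)$ and $T^{-1}\sum_{t\le T\tau}z_{T,t}\limp0$ for each $\tau$. Then $T^{-1}\sum_{t\le T}F_T(t/T)\,z_{T,t}\limp0$. This applies to $z_{T,t}=e^{iut}$ for $u\notin2\pi\dZ$.
\end{lem}

\begin{proof}
Replace $F_T$ by $F_T(j/n)$ on each interval $(j/n,(j+1)/n]$. For fixed $n$, the resulting average tends to zero in probability. The error is at most $O_{\dP}(1)$ times the modulus of continuity of $F_T$ at $1/n$. It vanishes in probability as $T\to\infty$ and then $n\to\infty$.
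\end{proof}

\begin{lem}
\label{LemQF}
Let $\xi$ stack $\xi_1,\dots,\xi_T$. Let $Q_T$ be positive semidefinite matrices with $\tr Q_T=O(1)$ and operator norm $\|Q_T\|\to0$. Then $\xi'Q_T\xi-\tr Q_T\limp0$.
\end{lem}

\begin{proof}
Truncate each $\xi_t$ at $|\xi_t|\le M$ and recenter it, to obtain $\bar\xi$. The variance of $\bar\xi'Q_T\bar\xi$ is at most $C_M\tr Q_T^2\le C_M\|Q_T\|\tr Q_T\to0$. Its mean is within $\delta_M\tr Q_T$ of $\tr Q_T$, and the mean of $(\xi-\bar\xi)'Q_T(\xi-\bar\xi)$ is at most $\delta_M\tr Q_T$, where $\delta_M\to0$ as $M\to\infty$. The triangle inequality for the seminorm $(x'Q_Tx)^{1/2}$ concludes.
\end{proof}

We now treat the numerator. The partial sum $Z_t=Y_1+\dots+Y_t$ equals $\sum_{j<t}\phi_j'\xi_{t-j}$, where the $\phi_j$ are the coefficients of $\Psi(z)/(1-z)$. By partial fractions, $\phi_j$ differs from
\[
\bar\phi_j=\frac{j^{d-1}}{(d-1)!}\sum_{\omega\in\Omega_0}c_\omega e^{ij\omega}\qquad(0^0=1)
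\]
by $O((1+j)^{d-2})$ if $d\ge2$, and by a geometrically small term if $d=1$. Hence
\begin{equation}
\label{DecZ}
Z_t=T^{d-1/2}\sum_{\omega\in\Omega_0}e^{i\omega(t-T)}G_{\omega,T}(t/T)+\widetilde Z_t,\qquad\max_{t\le T}\dE\widetilde Z_t^2=O(T^{2d-2}),
\end{equation}
where
\[
G_{\omega,T}(\tau)=T^{1/2-d}\sum_{s\le T\tau}\frac{([T\tau]-s)^{d-1}}{(d-1)!}\,e^{i\omega(T-s)}c_\omega'\xi_s.
\]
Define also $H_T(\tau)=G_{0,T}(\tau)-T^{1/2-d}\sum_{t\le T\tau}(PY)_t$.

\begin{lem}
\label{LemNum}
Under $\cH_0$ or $\cH_1$, the processes $H_T$ and $G_{\omega,T}$ converge jointly in distribution to $H$ and $G_\omega$. Moreover, $|PY|=O_{\dP}(T^{d-1})$ and
\begin{equation}
\label{Num}
T^{2-2d}N_T=\int H_T^2+\sum_{\omega\in\Omega}\int|G_{\omega,T}|^2+o_{\dP}(1).
\end{equation}
In particular, $N_T\asymp_{\dP}T^{2d-2}$.
\end{lem}

\begin{proof}
Averages of $e^{ius}$ over $s\le T\tau$ vanish in the limit for $u\notin2\pi\dZ$. Theorem \ref{ThmFCLT}, applied to real and imaginary parts, thus shows that the processes $T^{-1/2}\sum_{s\le T\tau}e^{i\omega(T-s)}c_\omega'\xi_s$ converge jointly to $|c_\omega|W_\omega$. By summation by parts, $G_{\omega,T}$ is the $(d-1)$-fold integral of such a process, up to a uniform $o_{\dP}(1)$. This gives the convergence to $G_\omega$.

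Let $\kappa\ne0$ and $A_t=\Lambda(t/T)$, so that $T^{-1}\sum A_tA_t'\to I$. We have
\[
\sum_{t\le T}A_tY_t=A_TZ_T-\sum_{t<T}(A_{t+1}-A_t)Z_t,
\]
with $A_{t+1}-A_t=T^{-1}\dot\Lambda(t/T)+O(T^{-2})$. Insert \eqref{DecZ}. Lemma \ref{LemAvg} removes the nonzero frequencies from the last sum, and we get
\[
T^{1/2-d}\sum_{t\le T}A_tY_t=\Lambda(1)\sum_{\omega\in\Omega_0}G_{\omega,T}(1)-\int\dot\Lambda\,G_{0,T}+o_{\dP}(1).
\]
Since $(PY)_t=A_t'(\sum A_sA_s')^{-1}\sum A_sY_s$, this gives the bound on $|PY|$ and the convergence of $H_T$. Both are immediate if $\kappa=0$. Next,
\[
T^{1/2-d}S_t=H_T(t/T)+\sum_{\omega\in\Omega}e^{i\omega(t-T)}G_{\omega,T}(t/T)+T^{1/2-d}\widetilde Z_t.
\]
Average the squared modulus over $t$. The last term is negligible and Lemma \ref{LemAvg} removes the products of different frequencies, which proves \eqref{Num}. The limit is almost surely positive. Indeed, either $c_\omega\neq0$ for some $\omega\in\Omega$, or $c_0\neq0$ and $G_0$ is almost surely not a polynomial.
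\end{proof}

For the denominator, we have $D_T=\|\widehat\veps\,\|_w^2$, where
\begin{equation}
\label{Semi}
\|x\|_w^2=\frac1{2\pi T}\int_{-\pi}^\pi w_T(\lambda)\Big|\sum_{t=1}^Tx_te^{-it\lambda}\Big|^2\dd\lambda\ \le\ \frac{\sup w_T}{T}\,|x|^2.
\end{equation}
By Lemma \ref{LemNum} and admissibility,
\begin{equation}
\label{Detrend}
\sqrt{D_T}=\|Y\|_w+o_{\dP}(T^{d-1}).
\end{equation}

\begin{lem}
\label{LemDen}
Let the windows be admissible. Under $\cH_0$, $\|Y\|_w^2\limp|\Psi(1)|^2$. If $a\ge\max(b,1)$, then $\|Y\|_w^2=o_{\dP}(T^{2d-2})$. If $b>a$, then
\[
\|Y\|_w^2\asymp_{\dP}T^{2d-2}\sum_{\omega\in\Omega}\cL_T(\omega).
\]
\end{lem}

\begin{proof}
Set $\Psi_n(\lambda)=\sum_{j=0}^n\psi_je^{-ij\lambda}$. The Fourier transform of $Y$ and its variance are
\[
J_T(\lambda)=\sum_{s=1}^Te^{-is\lambda}\,\Psi_{T-s}(\lambda)'\xi_s,\qquad v_T(\lambda)=\sum_{n=0}^{T-1}|\Psi_n(\lambda)|^2.
\]
Under $\cH_0$, $v_T(\lambda)/T\to|\Psi(e^{-i\lambda})|^2$ uniformly, so $\dE\|Y\|_w^2\to|\Psi(1)|^2$. By \eqref{Semi}, the matrix of $\|Y\|_w^2$ as a quadratic form in $\xi$ has norm at most $T^{-1}\sup w_T\,(\sum|\psi_j|)^2\to0$, and Lemma \ref{LemQF} applies. If $a\ge\max(b,1)$, then $\psi_j=O((1+j)^{a-1})$, so $\dE|Y|^2=O(T^{2a})=O(T^{2d-2})$, and \eqref{Semi} gives the claim.

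Suppose now that $b>a$, so that $d=b$. Up to a geometrically small term, $\psi_j$ is a finite sum of terms $p_\omega(j)e^{ij\omega}$. The vector polynomial $p_\omega$ has degree $b-1$ for $\omega\in\Omega$, and smaller degree otherwise. Put $\mu(\lambda)=\min(T,1/\mathrm{dist}(\lambda,\Omega))\ge1/\pi$. Abel summation for $\omega\in\Omega$, and the trivial bound for the other terms, give
\begin{equation}
\label{Up}
\max_{n<T}|\Psi_n(\lambda)|\le CT^{b-1}\mu(\lambda).
\end{equation}
We claim that, uniformly in $\lambda$,
\begin{equation}
\label{Var}
v_T(\lambda)\asymp T^{2b-1}\mu(\lambda)^2.
\end{equation}
The upper bound follows from \eqref{Up}. For the lower bound, let $M$ be a large constant.

If $\mu(\lambda)>M$, write $\lambda=\omega-u$ with $\omega$ the nearest point of $\Omega$, and let $h=[\mu(\lambda)/4]$. For large $M$, the other points of $\Omega$ stay at a fixed distance from $\lambda$. For $T/2\le n<3T/4$, we then have $n+h<T$ and
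\[
\Psi_{n+h}(\lambda)-\Psi_n(\lambda)=p_\omega^*\sum_{j=n+1}^{n+h}j^{b-1}e^{iju}+O(T^{b-1}).
\]
Here $p_\omega^*\neq0$ is the leading coefficient of $p_\omega$, and the implied constant does not depend on $M$. As $h|u|\le1/4$, the sum has modulus at least $\cos(1/4)\,h\,(T/2)^{b-1}$. Fix $M$ so large that this term dominates the error. Then, for some $C'>0$,
\[
4v_T(\lambda)\ge\sum_{T/2\le n<3T/4}|\Psi_{n+h}(\lambda)-\Psi_n(\lambda)|^2\ge C'T^{2b-1}\mu(\lambda)^2.
\]
If $\mu(\lambda)\le M$, differences of step one give $4v_T(\lambda)\ge\sum_{0<n<T}|\psi_n|^2$. This sum is equivalent to $T^{2b-1}\sum_{\omega\in\Omega}|p_\omega^*|^2/(2b-1)$. Thus \eqref{Var} holds, and
\[
\dE\|Y\|_w^2\asymp T^{2b-2}\int_{-\pi}^\pi w_T\,\mu^2\asymp T^{2b-2}\sum_{\omega\in\Omega}\cL_T(\omega).
\]

By Markov's inequality, it remains to show that $\|Y\|_w^2$ is rarely much smaller than its mean. By \eqref{Up} and \eqref{Var}, $\max_{n<T}|\Psi_n(\lambda)|^2/v_T(\lambda)=O(1/T)$ uniformly in $\lambda$. The real or the imaginary part of $J_T(\lambda)$ has variance at least $v_T(\lambda)/2$. That part satisfies Lindeberg's condition along any sequence $\lambda_T$. Therefore, for $\delta>0$ and a standard normal $\mathcal N$,
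\[
\limsup_{T\to\infty}\ \sup_\lambda\ \dP\big(|J_T(\lambda)|^2\le\delta v_T(\lambda)\big)\le\dP(\mathcal N^2\le2\delta)\le2\sqrt\delta.
\]
Let $\nu$ be the probability measure on $[-\pi,\pi]$ with density proportional to $w_Tv_T$. The ratio $\|Y\|_w^2/\dE\|Y\|_w^2$ is the $\nu$-average of $|J_T|^2/v_T$. If it is at most $\delta/2$, then $\nu(|J_T|^2\le\delta v_T)\ge1/2$. By Fubini's theorem and Markov's inequality, this event has probability at most $4\sqrt\delta+o(1)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThmOrder}.} Combine Lemmas \ref{LemNum} and \ref{LemDen} with \eqref{Detrend}. In case (i), $d=1$ and $H=|\Psi(1)|B_r$. In case (iii), the error in \eqref{Detrend} is negligible because $\cL_T\ge\pi^{-2}$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmBlind}.} In model \eqref{ModEx} we have $a=0$, $b=d=1$ and $\Omega=\{\pm\omega\}$. Write $Y=Y^\veps+Y^\eta$ for the independent parts driven by the two noises. It suffices to show that any sequence of sample sizes with bounded $\cL_T(\omega)$ has a subsequence on which the stated lower limit is positive.

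By Lemma \ref{LemDen}, $\|Y^\veps\|_w^2\limp\sigma^2=\sigma_\veps^2/\Theta(1)^2$ and $\|Y^\eta\|_w=O_{\dP}(1)$. Let $\Gamma$ be the matrix of the form \eqref{Semi}, so that $\|\Gamma\|\to0$. The covariance matrix of $Y^\veps$ has bounded norm. Given $Y^\eta$, the cross term $(Y^\veps)'\Gamma Y^\eta$ is therefore centered, with variance at most $C|\Gamma Y^\eta|^2\le C\|\Gamma\|\,\|Y^\eta\|_w^2=o_{\dP}(1)$. Hence
\[
D_T=\sigma^2+\|Y^\eta\|_w^2+o_{\dP}(1).
\]
In \eqref{Num}, $H_T=H_T^\veps+H_T^\eta$ by linearity, and $H_T^\veps$ converges to $\sigma B_r$. The sum over $\Omega$ depends on $\eta$ only. By tightness, $H_T^\eta$, this sum and $\|Y^\eta\|_w^2$ converge jointly along a subsequence, to a triple $(H^\eta,U,D)$ independent of $B_r$. Thus
\[
\whk\liml F(B_r),\qquad F(x)=\frac{\int(\sigma x+H^\eta)^2+U}{\sigma^2+D}.
\]

The support of a centered Gaussian law on a separable Hilbert space is a closed linear subspace. Since $\int(H^\eta)^2+U$ is the squared norm of a centered Gaussian element, it is less than $K_+\sigma^2$ with positive probability. Condition on a triple in this event. Then $F$ is continuous on $L^2[0,1]$, $F(0)<K_+$, and $F$ is unbounded on every line through the origin. It therefore takes a value in $(K_-,K_+)$ at some point of the support of $B_r$. It follows that $\dP(K_-<F(B_r)<K_+)>0$, and the portmanteau theorem gives the first claim. The two equivalences follow from this claim and Theorem \ref{ThmOrder}. \hfill$\square$

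\medskip

\noindent\textbf{Proof of Proposition \ref{PropLeak}.} Let $I(\varphi)=\int_{|u|\le\omega/2}\varphi(\omega+u)\min(T^2,u^{-2})\dd u$. The range $|u|>\omega/2$ contributes at most $4/\omega^2$ to $\cL_T(\omega)$, so $\cL_T(\omega)\asymp1+I(w_T)$. Only the values of $w_T$ on $[\omega/2,3\pi/2]$ enter $I(w_T)$.

Let $|\varphi|\le1$ have Lipschitz constant at most $m$. Then $|\varphi(\omega+u)-\varphi(\omega)|\le\min(2,m|u|)$, whence $I((\varphi-\varphi(\omega))^2)=O(m)$. Since $I(1)\asymp T$,
\begin{equation}
\label{Freeze}
m+I(\varphi^2)\asymp m+T\varphi(\omega)^2.
\end{equation}

For the Bartlett kernel, write $m=n+\theta$ with $n=[m]$. For every integer $j$,
\[
(m-|j|)_+=(1-\theta)(n-|j|)_++\theta(n+1-|j|)_+.
\]
With $\varphi_n(\lambda)=\sin(n\lambda/2)$, Fej\'er's formula gives
\[
w_T(\lambda)=\frac{(1-\theta)\varphi_n(\lambda)^2+\theta\varphi_{n+1}(\lambda)^2}{m\sin^2(\lambda/2)}.
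\]
By \eqref{Freeze}, $\cL_T(\omega)\asymp1+Tm^{-1}\{(1-\theta)\varphi_n(\omega)^2+\theta\varphi_{n+1}(\omega)^2\}$. The expression in braces lies between $\varphi_{\bar m}(\omega)^2/2$ and $\varphi_{\bar m}(\omega)^2+|m-\bar m|$. It is also at least $|m-\bar m|\sin^2(\omega/2)/2$, because $|\varphi_n(\omega)|+|\varphi_{n+1}(\omega)|\ge\sin(\omega/2)$. This proves \eqref{LeakB}.

For the Parzen kernel, \eqref{Poisson} reads
\[
w_T(\lambda)=\frac{192}{m^3}\sum_{n\in\dZ}\frac{\sin^4(m\lambda/4+mn\pi/2)}{(\lambda+2\pi n)^4}.
\]
If $m$ is even, this is of order $m^{-3}\sin^4(m\lambda/4)$ on $[\omega/2,3\pi/2]$, and we apply \eqref{Freeze} with $\varphi(\lambda)=\sin^2(m\lambda/4)$. If $m$ is odd, the numerators alternate between $\sin^4(m\lambda/4)$ and $\cos^4(m\lambda/4)$, so $w_T\asymp m^{-3}$ there. For the QS kernel, $w_T$ vanishes on this interval for large $m$. \hfill$\square$

\medskip

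\noindent\textbf{Proof of Theorem \ref{ThmDim}.} For (i), the set
\[
O_n=\bigcup_{T\ge n}\big\{\omega\in(0,\pi]:\ T\sin^2(m_T\omega/2)<m_T\big\}
\]
is open in $(0,\pi]$. It is dense, since it contains the multiples of $2\pi/m_T$ in $(0,\pi]$ for every $T\ge n$. By Baire's theorem $\bigcap_nO_n$ is a dense $G_\delta$, and it lies in $\cB$ by \eqref{LeakB}.

For (ii), put $x=\omega/2\pi$, so that $|\sin(n\omega/2)|\asymp\langle nx\rangle$. Under both rules $T\asymp\bar m^{1/\gamma}$. The increments of $cT^\gamma$ are $O(m/T)$, so every large integer equals $\bar m$ for some $T$ with $|m-\bar m|=O(m/T)$. By \eqref{LeakB}, $\omega\in\cB$ if and only if
\begin{equation}
\label{Dio}
\liminf_{n\to\infty}n^{\vartheta}\langle nx\rangle<\infty,
\end{equation}
with $\vartheta=(1-\gamma)/(2\gamma)$. The set defined by \eqref{Dio} contains the rationals and is invariant under $x\mapsto-x$ and $x\mapsto x+1$. It contains the set of Theorem \ref{ThmJB} with exponent $\vartheta$, and is contained in that with any smaller exponent. So $\cB=(0,\pi]$ if $\vartheta\le1$, that is, if $\gamma\ge1/3$. Otherwise its dimension is $2/(1+\vartheta)=4\gamma/(1+\gamma)$.

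For (iii), the even bandwidths $m=2n$ lead to \eqref{Dio} with $\vartheta=(1-3\gamma)/(4\gamma)$. We have $\vartheta\le1$ exactly when $\gamma\ge1/7$. For smaller $\gamma$, the leakage diverges along odd bandwidths, and $2/(1+\vartheta)=8\gamma/(1+\gamma)$. Part (iv) is immediate from Proposition \ref{PropLeak}. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmLaw}.} Here $d=1$. By Lemma \ref{LemNum} and \eqref{Detrend}, it suffices to express $\|Y\|_w^2$ through the $G_{\omega,T}$, up to $o_{\dP}(1)$. Two dates at distance $j$ lie together in $(m-j)_+$ blocks of $m$ consecutive integers. With $Z_t=0$ for $t\le0$, this gives
\begin{equation}
\label{Blocks}
\|Y\|_w^2=\frac1{Tm}\sum_{t=1}^T(Z_t-Z_{t-m})^2+\frac1{Tm}\sum_{t=T-m+1}^{T-1}(Z_T-Z_t)^2.
\end{equation}
The same expression with $\widetilde Z$ in place of $Z$ has mean $O(1/m)$. We may therefore drop $\widetilde Z$ from \eqref{DecZ}. Also, since $m=o(T)$, shifting the argument of $G_{\omega,T}$ by at most $m/T$ causes a uniform error $o_{\dP}(1)$.

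Put $V_T=\sum_{\omega\in\Omega}G_{\omega,T}(1)$. In the second sum of \eqref{Blocks}, uniformly in $t$,
\[
T^{-1/2}(Z_T-Z_t)=V_T-\sum_{\omega\in\Omega}e^{i\omega(t-T)}G_{\omega,T}(1)+o_{\dP}(1).
\]
As $m\to\infty$, this sum contributes $V_T^2+\sum_{\omega\in\Omega}|G_{\omega,T}(1)|^2+o_{\dP}(1)$.

In the first sum, $m^{-1/2}(Z_t-Z_{t-m})=\zeta_t+R_t$, where
\begin{align*}
\zeta_t&=m^{-1/2}\sum_{0\le j<\min(m,t)}\bar\phi_j'\,\xi_{t-j},\\
R_t&=\sqrt{T/m}\sum_{\omega\in\Omega}(1-e^{-im\omega})\,e^{i\omega(t-T)}\,G_{\omega,T}\big((t-m)_+/T\big).
\end{align*}
The $\bar\phi_j$ are bounded. The quadratic form $T^{-1}\sum\zeta_t^2$ thus has norm $O(m/T)$, and its trace tends to $\sum_{\omega\in\Omega_0}|c_\omega|^2$. By Lemma \ref{LemQF}, it converges in probability to this value. Next, $(T/m)|1-e^{-im\omega}|^2\to\Delta_\omega$, so Lemma \ref{LemAvg} gives
\[
\frac1T\sum_{t=1}^TR_t^2=\sum_{\omega\in\Omega}\Delta_\omega\int|G_{\omega,T}|^2+o_{\dP}(1).
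\]
Finally, $\dE\zeta_t^2$ is bounded and $T^{-1}\sum_{t\le T\tau}e^{i\omega t}\zeta_t$ has second moment $O(m/T)$. Lemma \ref{LemAvg} with $z_{T,t}=e^{i\omega t}\zeta_t$ shows that $T^{-1}\sum\zeta_tR_t\limp0$. Adding these contributions gives the stated denominator, jointly with the numerator. \hfill$\square$

\medskip

\noindent\textbf{Proof of Corollary \ref{CorZero}.} We have $\Psi(z)/(1-z)=1/(1-z^s)$. So $\Omega_0$ consists of the $s$ multiples of $2\pi/s$, every $c_\omega$ equals $1/s$, and $\Delta_\omega=0$ when $s$ divides $m$. Write $\sum_{\omega\in\Omega}W_\omega(1)=\sqrt{s-1}\,\mathcal N$, where $\mathcal N$ is standard normal. The limit in Theorem \ref{ThmLaw} is
\[
\frac{s^{-1}\int\big(B_0-\sqrt{s-1}\,\mathcal Ng_0\big)^2+s^{-1}\sum_{\omega\in\Omega}\int|W_\omega|^2}{1+(1-s^{-1})\,\mathcal N^2+s^{-1}\sum_{\omega\in\Omega}|W_\omega(1)|^2}.
\]
By the law of large numbers, as $s\to\infty$ it converges in distribution to
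\[
\frac{1/2+\mathcal N^2/3}{2+\mathcal N^2}\in\Big[\frac14,\frac13\Big].
\]
The quantiles of $\int B_0^2$ of orders $0.1$ and $0.9$ are $0.046$ and $0.347$ to three decimals \citep{AD}. For $\alpha\le0.2$, the closed set $[0,K_-]\cup[K_+,\infty)$ is thus disjoint from $[1/4,1/3]$. We conclude by the portmanteau theorem, applied first in $T$ and then in $s$. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmCorr}.} With $m=\ell+1/2$, formula \eqref{LeakB} gives $\cL_T(\omega)\asymp T/\ell\to\infty$ for every $\omega\in(0,\pi]$. The result follows from Theorem \ref{ThmOrder}. \hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem \ref{ThmLower}.} Write $Y=Y^\veps+\sqrt{q_T}\,y$, where $y$ is the part $Y^\eta$ obtained for $\sigma_\eta=\sigma_\veps$. Both $\sqrt{N_T}$ and $\sqrt{D_T}$ are seminorms of the data. For fixed $\omega\in(0,\pi]$, Lemmas \ref{LemNum} and \ref{LemDen} and \eqref{Detrend} give
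\begin{equation}
\label{Signal}
N_T(y)=O_{\dP}(1),\qquad D_T(y)\asymp_{\dP}\cL_T(\omega).
\end{equation}

For (i), note that $T\beta_T=1+(T-1)(1-k_T(1))\ge1$, so $q_T\to0$. Fix $\delta\in(0,\pi)$. The part of $w_T$ on $[-\delta/2,\delta/2]$ contributes at most $4/\delta^2$ to $\cL_T(\omega)$ for $\omega\in[\delta,\pi]$. The rest has mass at most $C_\delta(1-k_T(1))$, because $1-k_T(1)=\frac1{2\pi}\int_{-\pi}^\pi w_T(\lambda)(1-\cos\lambda)\dd\lambda$. Since $\int_{-\pi}^\pi\min(T^2,u^{-2})\dd u\le4T$, Fubini's theorem yields
\[
\int_\delta^\pi\cL_T(\omega)\dd\omega\le C_\delta'\,T\beta_T.
\]
Hence $q_T\cL_T\to0$ in Lebesgue measure on $(0,\pi]$. Every subsequence has a further subsequence along which $q_T\cL_T(\omega)\to0$ for almost every $\omega$. For such $\omega$, \eqref{Signal} shows that $\sqrt{q_T}\,y$ changes $\sqrt{N_T}$ and $\sqrt{D_T}$ by $o_{\dP}(1)$. So $\whk$ has its null limit and $\Pi_T(\omega)\to\alpha$. Dominated convergence proves (i).

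For (ii), $\cL_T(\omega)\asymp T/\ell\asymp T\beta_T$, so both $\cL_T(\omega)$ and $q_T\cL_T(\omega)$ diverge. By \eqref{Signal} and the triangle inequality, $N_T=O_{\dP}(1+q_T)$ and $D_T\asymp_{\dP}q_T\cL_T(\omega)$. Therefore $\whk\limp0$ and $\Pi_T(\omega)\to1$. \hfill$\square$

\begin{thebibliography}{99}
\small
\bibitem[Anderson and Darling(1952)]{AD} Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.}, 23:193--212.

\bibitem[Andrews(1991)]{Andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59:817--858.

\bibitem[Busetti and Taylor(2003)]{BT} Busetti, F. and Taylor, A. M. R. (2003). Testing against stochastic trend and seasonality in the presence of unattended breaks and unit roots. \emph{J. Econometrics}, 117:21--53.

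\bibitem[Canova and Hansen(1995)]{CH} Canova, F. and Hansen, B. E. (1995). Are seasonal patterns constant over time? A test for seasonal stability. \emph{J. Bus. Econom. Statist.}, 13:237--252.

\bibitem[Chan and Wei(1988)]{CW} Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.}, 16:367--401.

\bibitem[del Barrio Castro et~al.(2015)]{BRT} del Barrio Castro, T., Rodrigues, P. M. M. and Taylor, A. M. R. (2015). On the behaviour of Phillips--Perron tests in the presence of persistent cycles. \emph{Oxford Bull. Econom. Statist.}, 77:495--511.

\bibitem[Ethier and Kurtz(1986)]{EK} Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Falconer(2003)]{Falconer} Falconer, K. (2003). \emph{Fractal Geometry}, second edition. Wiley.

\bibitem[Kwiatkowski et~al.(1992)]{KPSS} Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. \emph{J. Econometrics}, 54:159--178.

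\bibitem[Lee and Schmidt(1996)]{LS} Lee, D. and Schmidt, P. (1996). On the power of the KPSS test of stationarity against fractionally-integrated alternatives. \emph{J. Econometrics}, 73:285--302.

\bibitem[Leybourne and McCabe(1994)]{LMC} Leybourne, S. J. and McCabe, B. P. M. (1994). A consistent test for a unit root. \emph{J. Bus. Econom. Statist.}, 12:157--166.

\bibitem[MacNeill(1978)]{MacNeill} MacNeill, I. B. (1978). Properties of sequences of partial sums of polynomial regression residuals with applications to tests for change of regression at unknown times. \emph{Ann. Statist.}, 6:422--433.

\bibitem[M\"uller(2005)]{Muller} M\"uller, U. K. (2005). Size and power of tests of stationarity in highly autocorrelated time series. \emph{J. Econometrics}, 128:195--213.

\bibitem[Nabeya and Tanaka(1988)]{NT} Nabeya, S. and Tanaka, K. (1988). Asymptotic theory of a test for the constancy of regression coefficients against the random walk alternative. \emph{Ann. Statist.}, 16:218--235.

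\bibitem[Preinerstorfer and P\"otscher(2016)]{PP} Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory}, 32:261--358.

\bibitem[Pro\"ia(2013)]{Proia} Pro\"ia, F. (2013). Stationarity against integration in the autoregressive process with polynomial trend. arXiv:1309.0485.

\bibitem[Taylor(2003)]{Taylor} Taylor, A. M. R. (2003). Robust stationarity tests in seasonal time series processes. \emph{J. Bus. Econom. Statist.}, 21:156--163.
\end{thebibliography}

\end{document}
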